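# STEP SIZE THRESHOLDS AND RATE LOWER BOUNDS FOR A PROXIMAL STOCHASTIC GRADIENT ALGORITHM WITH ADAPTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li analyzed a proximal stochastic gradient method for finite sums with an $L$-smooth average and a non-convex regularizer. Their sampling condition bounds the gradient variance by $\beta^2$ times the expected squared step, plus a summable tolerance, and gives convergence for step sizes $\alpha<1/(L+2\beta)$. We study how far the guarantees under this condition can be improved. For general regularizers the range is optimal, and we find the exact threshold for every modulus of weak convexity. For sparsity and rank penalties or constraints the range is strictly larger. We locate its end within 8%, and show that the critical value of $\alpha\beta$ tends to $(\sqrt5-1)/2$ as $L/\beta\to0$. Finally, for a strongly convex average of $N$ smooth functions with the $\ell_0$ penalty, non-decreasing sampling sizes and geometric tolerances, we prove linear convergence in expectation for all but finitely many step sizes in the enlarged range. The worst-case factor is $1-\Theta(1/N)$. If the sample is enlarged only when the condition requires it, an $\varepsilon$-approximate critical point can cost $\Omega(\varepsilon^{-4})$ gradients on a perfectly conditioned problem in the plane, with bounded variance and $N\asymp\varepsilon^{-4}$.

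**Keywords.** Adaptive sampling; Hard thresholding; Kurdyka-Łojasiewicz property; Lower bounds; Proximal stochastic gradient.

## 1. INTRODUCTION

We consider the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i. \tag{1.1}$$

**Assumption 1.1.**

(A.1) Each $f_i$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz.

(A.2) $h$ is proper, lower semicontinuous and bounded from below.

(A.3) $F$ is bounded from below.

The algorithm Prox-ASSG of Zhang and Li [1] takes proximal gradient steps of size $\alpha$ using mini-batch gradients. Its analysis assumes that the gradient error $e^{(k)}$ satisfies
$$\mathbb E_k\|e^{(k)}\|^2\le\varepsilon^{(k)}+\beta^2\,\mathbb E_k\|x^{(k+1)}-x^{(k)}\|^2,\qquad\sum_k\varepsilon^{(k)}<\infty. \tag{1.2}$$
The right-hand side depends on the noise that it is meant to control. When $h$ is non-convex, a small error can make the proximal mapping jump, and the length of the jump then permits further error. This paper measures the effect of that feedback on the step size and on the rate.

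**Literature review and motivation.** Condition (1.2) descends from the norm test of Byrd et al. [2]. For $h=0$ it is a growth condition on the second moment, and the standard argument [3] gives descent when $\alpha^2\beta^2<1-\alpha L/2$. Xie et al. [4] introduced a step-based test for convex $f$ and $h$, using the squared expected step. For strongly convex $f$, they obtained a linear rate that does not depend on $N$. Non-convex regularizers were treated with prescribed sample sizes in [5, 6].

Under (1.2), the step size restriction in [1, Lemma 4.3] becomes $\alpha(L+2\beta)<1$ once its free parameter is optimized. We know of no earlier result showing that this restriction is necessary, or relaxing it for the $\ell_0$ penalty.

Rates in expectation for Kurdyka-Łojasiewicz (KL) functions are derived in [1] from an expected KL inequality of [7]. Elhishi et al. [8] observed that the KL inequality need not survive taking first moments, so we prove our rate directly. The known oracle lower bounds of order $\varepsilon^{-4}$ [9], and their analogues under KL-type conditions [10], apply to all algorithms and use growing dimension. Our lower bounds concern the sampling rule and use at most four variables. Like those of [9], they rely on rare samples.

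TABLE 1. Parameter ranges under (1.2), with $l=\alpha L$ and $b=\alpha\beta$. The quantity $B$ is defined in (4.2).

| Regularizer | Range in [1] | Convergence (this paper) | Counterexample (this paper) |
|---|---|---|---|
| arbitrary | $l+2b<1$ | $l+2b<1$ | $l+2b>1$ |
| weakly convex | $l+2b<1$ | $b^2<B$ | $b^2>B$ |
| sparsity or rank | $l+2b<1$ | $l+2b<1+b^3$, $b<1$ | $l+2b>1+\frac{b^2}{1+b}$ |

**Contributions.**

- We determine the step size threshold for each modulus of weak convexity, leaving only the boundary undecided (Theorem 4.1). The counterexamples have strongly convex quadratic $f$. They also pass the implemented sample test of Prox-ASSG at every iteration.
- For sparsity and rank regularizers, we show that $f+(1-\alpha^2\beta^2)h$ is a merit function beyond the range of [1] (Theorem 4.2). The two curves in the last row of Table 1 meet at $l=0$, $b=(\sqrt5-1)/2$. The golden ratio is known as the expansion constant of hard thresholding, by Shen and Li [11], and our counterexample uses the configuration that is extremal for their bound. That bound does not by itself yield the improvement, which fails for biased errors (Remark 4.1).
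- For strongly convex $f$ with the $\ell_0$ penalty, we prove a linear rate with factor $1-c/N$ (Theorem 4.3). We assume uniformly smooth components, non-decreasing sampling sizes and geometric tolerances, and exclude finitely many step sizes. Some exclusion is necessary (Remark 4.2), and the order $1/N$ is optimal (Theorem 4.4). Thus (1.2) does not restore the rate of the deterministic method.

## 2. NOTATIONS AND PRELIMINARIES

**2.1. Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $\iota_\Omega$ for the indicator function of a set $\Omega$. The symbol $\mathbb E_k$ denotes expectation conditional on the batches drawn before iteration $k$. Set
$$\Delta^{(k)}=x^{(k+1)}-x^{(k)},\qquad D_k=\mathbb E_k\|\Delta^{(k)}\|^2 .$$
Within one iteration, $x,x^+,g,e,\Delta$ stand for $x^{(k)},x^{(k+1)},\nabla f(x^{(k)}),e^{(k)},\Delta^{(k)}$. The letters $c,C$ denote positive constants that may change between lines.

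**2.2. Preliminaries.** The proximal mapping is
$$\operatorname{prox}_{\alpha h}(y)=\operatorname*{argmin}_z\Big\{h(z)+\frac1{2\alpha}\|z-y\|^2\Big\}.$$
We fix an arbitrary selection from it. The limiting subdifferential is denoted by $\partial$, and $\partial F=\nabla f+\partial h$.

**Definition 2.1.** The function $h$ is *$\omega$-weakly convex* if $h+\frac\omega2\|\cdot\|^2$ is convex. The value $\omega=\infty$ imposes no restriction.

If $\alpha\omega<1$, the proximal subproblem is strongly convex, and $\operatorname{prox}_{\alpha h}$ is $(1-\alpha\omega)^{-1}$-Lipschitz.

**Definition 2.2.** A *hard-thresholding regularizer* is one of
$$\lambda\|x\|_0,\qquad\iota_{\{\|x\|_0\le s\}},\qquad\lambda\operatorname{rank}x,\qquad\iota_{\{\operatorname{rank}x\le s\}},$$
where $\lambda>0$, and $x$ is a matrix in the last two cases.

For the penalties, the proximal mapping keeps the entries or singular values of modulus greater than $\sqrt{2\alpha\lambda}$ and deletes the smaller ones. For the constraints, it keeps the $s$ largest.

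If $f$ is strongly convex, then $f+\lambda\|\cdot\|_0$ is a KL function with exponent $1/2$. Indeed, points close to $x$ in position and in value have the same support as $x$, and $f$ is strongly convex on the corresponding subspace.

## 3. ALGORITHM

Fix $\alpha,\beta>0$, a point $x^{(0)}\in\operatorname{dom}h$, and a summable sequence of numbers $\varepsilon^{(k)}\ge0$. At iteration $k$, a size $N^{(k)}$ is chosen from the past, and a batch $\mathcal N$ of that size is drawn uniformly without replacement. With $f_{\mathcal N}=|\mathcal N|^{-1}\sum_{i\in\mathcal N}f_i$, we set
$$x^{(k+1)}=\operatorname{prox}_{\alpha h}\big(x^{(k)}-\alpha\nabla f_{\mathcal N}(x^{(k)})\big),\qquad e^{(k)}=\nabla f_{\mathcal N}(x^{(k)})-\nabla f(x^{(k)}).$$

**3.1. Choice of the sampling size.** We call a run *admissible* if (1.2) holds for every $k$. As in [1], the convergence theorems concern admissible runs. For $n=N^{(k)}$, we have $\mathbb E_ke=0$ and
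$$\mathbb E_k\|e\|^2=\frac{\sigma^2(x)}n\cdot\frac{N-n}{N-1},\qquad\sigma^2(x):=\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2. \tag{3.1}$$
The implemented method [1, Algorithm 1] keeps its current size $n\ge2$ whenever the drawn batch passes the sample test
$$\frac{N-n}{n(N-1)}\cdot\frac1{n-1}\sum_{i\in\mathcal N}\|\nabla f_i(x)-\nabla f_{\mathcal N}(x)\|^2\le\varepsilon^{(k)}+\beta^2\|\Delta\|^2. \tag{3.2}$$

**Definition 3.1.** A *counterexample* for $(\alpha,L,\beta)$ consists of a semialgebraic problem satisfying Assumption 1.1 with strongly convex quadratic $f$, a starting point, and a constant sampling size $n\ge2$, such that:

i. conditions (1.2) and (3.2) hold at every iteration, even with $\varepsilon^{(k)}=0$;

ii. the iterates are bounded and, almost surely,
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\operatorname{dist}(0,\partial F(x^{(k)}))>0.$$

By Fatou's lemma, the expected residual at a uniformly chosen iterate then does not tend to zero.

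**3.2. Normalization.** Multiplying $f_i$ and $h$ by $\alpha$, and $\varepsilon^{(k)}$ by $\alpha^2$, gives the same iterates with unit step size. The constants $L$ and $\beta$ become
$$l=\alpha L,\qquad b=\alpha\beta.$$
For the two penalties, a further rescaling of $x$ and $F$ gives $\lambda=1/2$, so that the threshold is $1$, without changing $l$ or $b$. All lemmas, proofs and remarks below use these normalizations.

Our counterexamples have a single component that differs from the others.

**Lemma 3.1.** *Let $2\le n<N$, $p=n/N$, and*
$$f_i=f+(n\mathbf 1_{\{i=1\}}-p)\,q$$
*for a smooth function $q$. A batch of size $n$ has error $e=(\chi-p)\nabla q(x)$, where $\chi=\mathbf 1_{\{1\in\mathcal N\}}$. Let $\Delta_1$ be the step from $x$ when $\chi=1$. If*
$$\frac{N-n}{N-1}\|\nabla q(x)\|^2\le b^2\|\Delta_1\|^2, \tag{3.3}$$
*then, with zero tolerance, (1.2) holds at $x$ and every batch passes (3.2).*

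*Proof.* The formula for $e$ follows by averaging, and $\mathbb P(\chi=1)=p$. The sample variance is zero if $\chi=0$ and equals $n\|\nabla q(x)\|^2$ if $\chi=1$. This gives (3.2). Since $1-p\le(N-n)/(N-1)$,
$$\mathbb E_k\|e\|^2=p(1-p)\|\nabla q(x)\|^2\le b^2p\|\Delta_1\|^2\le b^2D_k.\qquad\square$$

## 4. MAIN RESULTS

Subsections 4.1 and 4.2 concern the step size, first for classes of regularizers and then for hard thresholding. Subsection 4.3 concerns rates.

### 4.1. Non-convex and non-smooth problems

**Lemma 4.1.** *Suppose that an admissible run satisfies*
$$\mathbb E_k\Psi(x^{(k+1)})\le\Psi(x^{(k)})-cD_k+C\varepsilon^{(k)}$$
*for a function $\Psi$ that is bounded from below and finite at $x^{(0)}$. Then*
$$\sum_{k\ge0}\mathbb E\Big[\|\Delta^{(k)}\|^2+\|e^{(k)}\|^2+\operatorname{dist}(0,\partial F(x^{(k+1)}))^2\Big]<\infty. \tag{4.1}$$
*The sum is bounded in terms of $c,C,l,b,\sum_k\varepsilon^{(k)}$ and $\Psi(x^{(0)})-\inf\Psi$.*

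*Proof.* Summing the hypothesis bounds the first term, and (1.2) then bounds the second. The optimality condition of the proximal step gives $\nabla f(x^+)-g-e-\Delta\in\partial F(x^+)$. This vector has norm at most $(1+l)\|\Delta\|+\|e\|$. $\square$

In particular, (4.1) gives $\mathbb E\operatorname{dist}(0,\partial F(x^{(R)}))=O(K^{-1/2})$ for $R$ uniform on $\{1,\dots,K\}$.

For $\omega\in[0,\infty]$, define
$$r=\min\{\alpha\omega,1\},\quad a_0=1-\frac{l+r}2,\quad a_1=\max\{a_0,1-r\},\quad B=a_0a_1. \tag{4.2}$$

**Theorem 4.1.** *Let $\alpha,L,\beta>0$ and $\omega\in[0,\infty]$.*

*i. If $b^2<B$, then (4.1) holds for every admissible run on every problem satisfying Assumption 1.1 with $\omega$-weakly convex $h$.*

*ii. If $b^2>B$, there is a counterexample in $\mathbb R^2$ with $\omega$-weakly convex $h$.*

*For $\omega=\infty$, these two conditions are $\alpha(L+2\beta)<1$ and $\alpha(L+2\beta)>1$.*

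*Proof.* i. Compare the values of the proximal subproblem at $x^+$ and $x$. Its $(1-r)$-strong convexity when $r<1$, or minimality alone when $r=1$, gives
$$h(x^+)+\langle g+e,\Delta\rangle+(1-r/2)\|\Delta\|^2\le h(x).$$
Adding the descent inequality for $f$, we obtain
$$F(x^+)\le F(x)-a_0\|\Delta\|^2-\langle e,\Delta\rangle. \tag{4.3}$$
Since $B>0$ and $a_1\ge0$, both $a_0$ and $a_1$ are positive.

If $a_1=a_0$, we use $-\langle e,\Delta\rangle\le\|e\|^2/(2a_0)+a_0\|\Delta\|^2/2$. If $a_1=1-r$, let $\bar\Delta$ be the step with the exact gradient. Unbiasedness and the Lipschitz property of the proximal mapping give
$$-\mathbb E_k\langle e,\Delta\rangle=-\mathbb E_k\langle e,\Delta-\bar\Delta\rangle\le\mathbb E_k\|e\|^2/a_1.$$
In both cases, (1.2) yields
$$\mathbb E_kF(x^+)\le F(x)-\frac{B-b^2}{2a_1}D_k+\frac{\varepsilon^{(k)}}{a_1},$$
and Lemma 4.1 applies.

ii. Choose rational numbers
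$$a>\max\{a_0,0\},\qquad s>\max\{(l-r)/2,0\},\qquad a(a+s)<b^2.$$
This is possible because the infimum of $a(a+s)$ under the first two constraints is $\max\{B,0\}$. Put $p=s/(a+s)$ and $l_1=\min\{l,1\}$. For $x=(u,w)$ and $\kappa>0$, define
$$f=\frac l2\Big(u-\frac12\Big)^2+\frac{l_1}2w^2,\qquad h=\frac r2u(1-u)+\iota_{[0,1]}(u),\qquad q=(a+s)\Big(u-\frac12\Big)^2+\kappa w.$$
The function $h$ is non-negative and $r$-weakly convex. Use the components of Lemma 3.1 with $n=pN$, and start at the origin.

At $u=0$, the first coordinate of the proximal input is $y=l/2-s$ if $\chi=0$, and $y=l/2+a$ if $\chi=1$. On $[0,1]$, the proximal objective in this coordinate has derivative $(1-r)z+r/2-y$. This derivative is positive in the first case and negative in the second. Hence $u^+=\chi$. By symmetry, $u^+=1-\chi$ when $u=1$.

It follows that $u\in\{0,1\}$ and $\|\Delta_1\|\ge1$ at every iteration. The left-hand side of (3.3) equals
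$$\frac N{N-1}\big(a(a+s)+(1-p)\kappa^2\big),$$
which is less than $b^2$ for small $\kappa$ and large $N$. Lemma 3.1 therefore applies throughout the run.

Finally, $w^+=(1-l_1)w-\kappa(\chi-p)$. Thus $w$ is bounded, and $|w|+|w^+|\ge\kappa\min\{p,1-p\}$. Since $\operatorname{dist}(0,\partial F(x))\ge l_1|w|$, the averaged residual stays away from zero. $\square$

### 4.2. Sparsity and rank regularizers

Hard-thresholding regularizers are in general not weakly convex, so Theorem 4.1 gives only the range $l+2b<1$ for them. The following orthogonality allows more.

**Lemma 4.2.** *Let $h$ be a hard-thresholding regularizer and $x\in\operatorname{dom}h$. Let $P$ be the orthogonal projection onto the support of $x$ or, for matrices, left multiplication by the projector onto its column space. Put $Q=I-P$. If $x^+\in\operatorname{prox}_h(y)$ and $\nu=y-x^+$, then*
$$\langle Qx^+,\nu\rangle=0,\qquad2\big(h(x^+)-h(x)\big)\le\|Qx^+\|^2-\|P\nu\|^2.$$

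*Proof.* For vectors, $x^+$ and $\nu$ have disjoint supports. For matrices, let $\Pi$ be the projector onto the row space of $x^+$. Then $x^+=y\Pi$, since otherwise $y\Pi$ would be closer to $y$ and have no larger rank. Hence $x^+\nu^\top=0$, which gives the first identity.

Since $h(Py)\le h(x)$, comparing $x^+$ with $Py$ in the proximal subproblem gives
$$2h(x^+)+\|\nu\|^2\le2h(x)+\|Qy\|^2=2h(x)+\|Qx^+\|^2+\|Q\nu\|^2.\qquad\square$$

**Lemma 4.3.** *Let Assumption 1.1 hold with a hard-thresholding regularizer, and let $b+b^2\le1$. Put $\Psi=f+(1-b^2)h$. Every admissible run satisfies*
$$\mathbb E_k\Psi(x^{(k+1)})\le\Psi(x^{(k)})-\frac{1-2b+b^3-l}2D_k+\frac{1-b^2}{2b}\varepsilon^{(k)}. \tag{4.4}$$

*Proof.* Set
$$m=1-b-b^2\ge0,\qquad\gamma=\frac b{1+b},\qquad\eta=\frac b{1-b^2}\le1.$$
Apply Lemma 4.2 with $y=x-g-e$. Then $\Delta+\nu+g+e=0$ and $Q\Delta=Qx^+$. We treat the ranges of $Q$ and $P$ separately.

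By the orthogonality in Lemma 4.2,
$$2\eta\langle Qg,Q\Delta\rangle=-2\eta\|Q\Delta\|^2-2\eta\langle Qe,Q\Delta\rangle\le(\eta^2-2\eta)\|Q\Delta\|^2+\|Qe\|^2.$$
Since $m\le m+b^3=(1-b)(1-b^2)$, we have
$$(1-\eta)^2=\frac{m^2}{(1-b^2)^2}\le\frac m{1+b}=1-b-\gamma.$$
Therefore
$$2\eta\langle Qg,Q\Delta\rangle+(\gamma+b)\|Q\Delta\|^2\le\|Qe\|^2. \tag{4.5}$$

On the range of $P$, substitute $\nu=-\Delta-g-e$. Using $b-\gamma=b^2/(1+b)$ and $\eta-b=b^2\eta$, and then completing the square in $P\Delta$, we find
$$\begin{aligned}
2\eta\langle Pg,P\Delta\rangle&+\gamma\|P\Delta\|^2-b\|P\nu\|^2\\
&=-\frac{b^2}{1+b}\|P\Delta\|^2-2b\langle P\Delta,e-b\eta g\rangle-b\|P(g+e)\|^2\\
&\le(1+b)\|P(e-b\eta g)\|^2-b\|P(g+e)\|^2\\
&=\|Pe\|^2-2b\big(1+(1+b)\eta\big)\langle Pg,e\rangle-b\big(1-b(1+b)\eta^2\big)\|Pg\|^2.
\end{aligned} \tag{4.6}$$
The last term is non-positive, because $b(1+b)\le1$ and $\eta\le1$. The middle term has conditional mean zero, because $Pg$ is determined by $x$.

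Add (4.5) and (4.6), and use the inequality in Lemma 4.2 and then (1.2):
$$\mathbb E_k\big[2\eta\langle g,\Delta\rangle+2b(h(x^+)-h(x))\big]+\gamma D_k\le\mathbb E_k\|e\|^2\le\varepsilon^{(k)}+b^2D_k.$$
Now insert $f(x^+)-f(x)\le\langle g,\Delta\rangle+\frac l2\|\Delta\|^2$ and divide by $2\eta$. The identities $b/\eta=1-b^2$ and $(\gamma-b^2)/\eta=(1-b)m=1-2b+b^3$ give (4.4). $\square$

**Theorem 4.2.** *Let $\alpha,L,\beta>0$.*

*i. If*
$$b<1\quad\text{and}\quad l+2b<1+b^3, \tag{4.7}$$
*then (4.1) holds for every admissible run on every problem satisfying Assumption 1.1 with a hard-thresholding regularizer.*

*ii. If $(l+b)(1+b)>1$, then each of the four hard-thresholding regularizers has a counterexample on $\mathbb R^2$ or $\mathbb R^{2\times2}$, with $s=1$ for the constraints. The weight $\lambda>0$ and the sampling size $n\ge2$ can be prescribed.*

*Proof.* i. Condition (4.7) reads $0<l<(1-b)(1-b-b^2)$, so $b+b^2<1$. The function $\Psi=F-b^2h$ is bounded from below on $\operatorname{dom}h$, because $h$ is bounded there. Apply Lemmas 4.3 and 4.1.

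ii. By continuity, there is $t\in(0,b)$ with $t+t^2<1$ such that
$$l_1:=\frac1{1+t}-t\in(0,l].$$
Put $a=1+t$, so that $l_1a+ta=1$, and let $f(x)=\frac{l_1}2\|x-(a,a)\|^2$. For small $\zeta\in(0,t/2)$ and small $p=n/N$, define
$$v=\frac1{1-p}\big(t+2\zeta,\,-ta-\zeta\big),\qquad Z=\{(u,0):|u-a|\le\zeta\}.$$
The numbers $u_j=a-(1-l_1)^j(t-\zeta)$ increase from $1+\zeta$ to $a$. Let $J\ge1$ be the first index with $(u_J,0)\in Z$.

Choose $q$, symmetric under exchange of the coordinates, such that $\nabla q=v$ on $Z$ and $\nabla q(u_j,0)=0$ for $j<J$. These sets and their mirror images are disjoint and compact. Hence $q$ can be built from linear functions and piecewise polynomial $C^2$ cutoffs. Use the components of Lemma 3.1, and start at $(u_0,0)$. There are three kinds of step.

- At $(u_j,0)$ with $j<J$, there is no noise. The proximal input is $(u_{j+1},l_1a)$, and the next iterate is $(u_{j+1},0)$.
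- At $(u,0)\in Z$ with $\chi=0$, the input is $\big(a+(1-l_1)(u-a)+pv_1,\ l_1a+pv_2\big)$. For small $p$, we have $pv_1\le l_1\zeta$ and the second entry lies in $(0,1)$. The next iterate is then in $Z$.
- At $(u,0)\in Z$ with $\chi=1$, the first entry of the input lies in $[1-3\zeta,1-\zeta]$, and the second equals $1+\zeta$. The next iterate is $(0,u_0)$.

In each case exactly one entry exceeds $1$ in modulus, so the penalty and the constraint produce the same iterate. The mirrored statements hold on the other axis.

Condition (3.3) is trivial where $\nabla q=0$. On $Z$, we have $\|\Delta_1\|^2\ge1+(a-\zeta)^2$, while $\|v\|^2\to t^2(1+a^2)$ as $\zeta,p\to0$. Since $t<b$, condition (3.3) holds if we first take $\zeta$ small and then $N$ large.

The run visits $(u_0,0)$ and $(0,u_0)$ alternately. The times between these visits are independent and identically distributed, with mean $J+1/p$. Since $h$ is invariant under positive scaling, every element of $\partial h(x)$ is orthogonal to $x$. At both points, therefore,
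$$\operatorname{dist}(0,\partial F(x))\ge\frac{|\langle\nabla f(x),x\rangle|}{\|x\|}=l_1(t-\zeta)>0.$$
The law of large numbers completes the vector case.

For matrices, take $f(x)=\frac{l_1}2\|x-aI\|^2$ and let $q$ depend only on the diagonal. The iterates remain diagonal and follow the same steps. $\square$

**Corollary 4.1.** *Let $\alpha_*$ be the supremum of the numbers $\bar\alpha$ such that the conclusion of Theorem 4.2 i holds for all $\alpha<\bar\alpha$. Let $\alpha_+>0$ solve $\alpha_+(L+\beta)(1+\alpha_+\beta)=1$. Then*
$$\alpha_*>\frac1{L+2\beta},\qquad0.92\,\alpha_+\le\alpha_*\le\alpha_+,\qquad\lim_{L/\beta\to0}\alpha_*\beta=\frac{\sqrt5-1}2.$$

*Proof.* See Appendix 6.1. $\square$

**Remark 4.1.** The gain over [1] requires unbiased errors. Suppose that $l<1<l+2b$. Choose $t$ with $(1-l)/2<t<\min\{b,1-l\}$, and $u>1$ close to $1$. Let
$$h=\tfrac12\|\cdot\|_0,\qquad f=\tfrac l2\|x-(a,a)\|^2,\qquad a=(u-t)/l.$$
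At $(u,0)$, the deterministic error $e=(t,-t)$ gives the proximal input $((2-l)u-2t,\,u)$, and hence the next iterate $(0,u)$. The mirrored error reverses this step. The iterates cycle between two non-critical points, although $\|e\|\le b\|\Delta\|$ at every step.

### 4.3. KL functions

Let $h=\lambda\|\cdot\|_0$, and let $f$ be $\mu$-strongly convex. For $S\subset\{1,\dots,d\}$, let $x_S$ minimize $f$ over the vectors that vanish outside $S$.

We call $\alpha$ *exceptional* if, for some $S$, an entry of $x_S-\alpha\nabla f(x_S)$ has modulus $\sqrt{2\alpha\lambda}$. Each such entry is either independent of $\alpha$ or proportional to it. Thus at most $d2^d$ step sizes are exceptional.

The next proof follows the support-identification approach used for deterministic hard thresholding [12]. The additional task is to control the time for which noise can still change the support.

**Theorem 4.3.** *Let Assumption 1.1 hold with $f$ and $h$ as above, and let every $\nabla f_i$ be $L_1$-Lipschitz. Suppose that $\alpha$ satisfies (4.7) and is not exceptional. Consider an admissible run with non-decreasing $N^{(k)}$ and $\varepsilon^{(k)}\le C_0\rho^k$, where $\rho\in(0,1)$. Then $x^{(k)}$ converges almost surely to a random local minimizer $x^\infty$ of $F$, and*
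$$\mathbb E\big[\|x^{(k)}-x^\infty\|^2+|F(x^{(k)})-F(x^\infty)|\big]\le C\Big(1-\frac cN\Big)^k. \tag{4.8}$$
*The constants depend only on $f,\lambda,\alpha,L,\beta,L_1,C_0,\rho$ and $x^{(0)}$.*

*Proof.* Let $S_k$ be the support of $x^{(k)}$, and $P_k$ the projection onto it. Put
$$G_k=f(x^{(k)})-f(x_{S_k}),\qquad y_S=x_S-\nabla f(x_S),\qquad e_{\mathcal N}=\nabla f_{\mathcal N}-\nabla f.$$
Strong convexity gives
$$\frac\mu2\|x^{(k)}-x_{S_k}\|^2\le G_k\le\frac1{2\mu}\|P_k\nabla f(x^{(k)})\|^2. \tag{4.9}$$
For $k\ge1$, the nonzero entries of $x^{(k)}$ have modulus at least $1$. A change of support at such an iteration therefore forces $\|\Delta^{(k)}\|\ge1$.

Choose $\tau>0$ such that the modulus of every entry of every $y_S$ differs from $1$ by at least $4\tau$. By (4.9), there is $\delta>0$ such that $G_k\le\delta$ implies $(1+2L_1)\|x^{(k)}-x_{S_k}\|\le\tau$. Call an iteration $k\ge1$ *settled* if, with $S=S_k$,

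(a) $G_k\le\delta$;

(b) $\|e_{\mathcal N}(x_S)\|\le2\tau$ for every batch of size $N^{(k)}$;

(c) $S=\{j:|(y_S)_j|>1\}$.

Under (a) and (b), every proximal input lies within $3\tau$ of $y_S$. Hence the next support is $\{j:|(y_S)_j|>1\}$. Property (b) passes to larger batches, by averaging over their subsets of size $N^{(k)}$. Consequently, after a settled iteration, the support stays fixed up to and including the first time at which $G_j>\delta$.

*Step 1. There is $d_0>0$ such that every iteration $k\ge1$ with $D_k+\varepsilon^{(k)}\le d_0/N$ is settled.*

Take $d_0=\min\{1/2,\tau^2,\mu\delta/2\}$ and $n=N^{(k)}$. We can write
$$e_{\mathcal N}=\frac1n\sum_i\Big(\mathbf 1_{\{i\in\mathcal N\}}-\frac nN\Big)(\nabla f_i-\nabla f).$$
The Cauchy-Schwarz inequality, (3.1), (1.2) and $b<1$ give, for every batch of size $n$,
$$\|e_{\mathcal N}(x)\|^2\le\frac{N-n}n\sigma^2(x)=(N-1)\mathbb E_k\|e\|^2\le d_0.$$
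Some batch has $\|\Delta\|^2\le D_k\le d_0<1$, and so preserves the support. For this batch $\Delta=-P_k(g+e)$, whence $\|P_kg\|\le2\sqrt{d_0}$. Now (4.9) gives (a). Since $e_{\mathcal N}$ is $2L_1$-Lipschitz, (b) follows. The next support is therefore $\{j:|(y_S)_j|>1\}$ for every batch. One batch preserves $S$, which proves (c).

*Step 2. With $\Phi_k=\mathbb E_k\sum_{j\ge k}D_j$, we have*
$$\Phi_k\le CN(D_k+\rho^k),\qquad k\ge1. \tag{4.10}$$

There are finitely many supports, so $\Psi(x^{(k)})-\inf\Psi\le G_k+C$. Summing (4.4) gives
$$\Phi_k\le C(G_k+1). \tag{4.11}$$
Thresholding moves each entry by at most $1$. Taking conditional means, we get $\|P_kg\|\le\sqrt{D_k}+\sqrt d$, and so $\Phi_k\le C(D_k+1)$. If $k$ is not settled, Step 1 gives $1\le N(D_k+\varepsilon^{(k)})/d_0$, and (4.10) follows.

If $k$ is settled, then $\Delta=-P_k(g+e)$ for every batch, so $2\mu G_k\le D_k$. Let $T$ be the first $j>k$ with $G_j>\delta$. For $k\le j\le T$, the difference $\Psi(x^{(j)})-G_j$ is constant. Summing (4.4) up to $\min\{T,M\}$ and letting $M\to\infty$, we obtain from Fatou's lemma
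$$c\,\mathbb E_k\sum_{k\le j<T}D_j+\mathbb E_k\big[G_T\mathbf 1_{\{T<\infty\}}\big]\le G_k+C\rho^k.$$
On $\{T<\infty\}$, inequality (4.11) gives $\Phi_T\le C(1+1/\delta)G_T$. Splitting the sum that defines $\Phi_k$ at $T$, we conclude that $\Phi_k\le C(G_k+\rho^k)\le C(D_k+\rho^k)$.

*Step 3. Conclusion.*

Let $R_k=\sum_{j\ge k}\mathbb E\|\Delta^{(j)}\|^2$. Taking expectations in (4.10) gives $R_k\le CN(R_k-R_{k+1}+\rho^k)$, that is,
$$R_{k+1}\le\Big(1-\frac1{CN}\Big)R_k+\rho^k.$$
Hence $R_k\le C(1-c/N)^k$ for a sufficiently small $c\le(1-\rho)/2$.

For $k\ge1$, the probability of a change of support after time $k$ is at most $R_k$. So $S_k$ is eventually equal to some $S_\infty$, almost surely. Moreover,
$$P_{k+1}\nabla f(x^+)=P_{k+1}\big(\nabla f(x^+)-g-e-\Delta\big),$$
so (4.9) and (1.2) give $\mathbb EG_{k+1}\le C(R_k+\rho^k)$. Thus $G_k\to0$ and $x^{(k)}\to x^\infty:=x_{S_\infty}$ almost surely. This point has support $S_\infty$ and minimizes $f$ on it, so it is a local minimizer of $F$. Finally,
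$$\|x^{(k)}-x^\infty\|^2+|F(x^{(k)})-F(x^\infty)|\le C\big(G_k+\mathbf 1_{\{S_k\ne S_\infty\}}\big),$$
and taking expectations proves (4.8). $\square$

**Remark 4.2.** At an exceptional step size, the rate can be sublinear even with zero tolerances and $l+2b<1$; see Appendix 6.2. In particular, the linear rate stated for KL exponent $1/2$ in [1, Theorem 4.2] needs an additional hypothesis.

To show that the dependence on $N$ is necessary, consider the *minimal rule*. It starts from $N^{(-1)}=2$ and takes $N^{(k)}$ to be the smallest size, not below $N^{(k-1)}$, for which (1.2) holds. The size $N$ always qualifies, so the run is well defined and admissible.

**Theorem 4.4.** *Fix $\lambda>0$, parameters with $\alpha(L+2\beta)<1$, and any summable tolerances. There are a function $f(x)=\frac L2\|x-\bar x\|^2$ on $\mathbb R^2$ for which $\alpha$ is not exceptional, a starting point, and constants $c,C>0$ with the following property. For every odd $N\ge9$, each statement below holds for the minimal rule with $h=\lambda\|\cdot\|_0$ and some components $f_i=f+\langle\xi_i,\cdot\rangle$ with $\sigma^2\le C$.*

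*i. For all $k$,*
$$\mathbb E\|\Delta^{(k)}\|^2\ge\frac cN\Big(1-\frac2N\Big)^k.$$
*Moreover, $\mathbb E\operatorname{dist}(0,\partial F(x^{(k)}))\ge cN^{-1/2}$ for all $k\le N/4$.*

*ii. With $K=\lfloor\sqrt N/2\rfloor$,*
$$\min_{k\le K}\mathbb E\operatorname{dist}(0,\partial F(x^{(k)}))\ge cN^{-1/4}\qquad\text{and}\qquad\mathbb E\sum_{k<K}N^{(k)}\ge cN.$$

*Proof.* Take
$$\bar x=\frac1l\Big(1-\frac b4,\ 3\Big),\qquad x^{(0)}=\Big(0,\frac4l\Big).$$
The entries of the vectors $y_S$ are among $\bar x_1,\bar x_2,1-b/4$ and $3$. Since $l<1-2b$, none has modulus $1$, so the step size is not exceptional.

Let $2\le n\le\sqrt N$, and put $p=n/N\le1/3$ and $\vartheta=b\sqrt{np/2}\le1$. Let $s_1=0$, and let $s_2,\dots,s_N$ consist of equally many signs $+1$ and $-1$. Define
$$\xi_i=\Big(-\frac b2\big(n\mathbf 1_{\{i=1\}}-p\big),\ \vartheta s_i\Big).$$
Then $\sum_i\xi_i=0$ and $\sigma^2=\frac34(1-\frac1N)b^2np\le b^2$.

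*The sampling size stalls.* Suppose that the first coordinate of the iterate is zero. For any batch without the index $1$, the first entry of the proximal input is $1-b/4-bp/2\in(0,1)$. The coordinate then stays zero. For a batch of size $n$ containing the index $1$, this entry is $1+b(1-2p)/4>1$, so $\|\Delta\|\ge1$. At size $n$ we therefore have
$$\mathbb E_k\|e\|^2\le\sigma^2/n\le b^2p\le b^2D_k,$$
and (1.2) holds.

Let $A_k$ be the event that none of the first $k$ batches contains the index $1$. On $A_k$, the minimal rule has $N^{(k)}\le n$. Consequently,
$$\mathbb P(A_k)\ge(1-p)^k,\qquad\text{so}\qquad\mathbb P(A_k)\ge\frac12\quad\text{for }k\le\frac1{2p}. \tag{4.12}$$

*The residual stalls.* Let $z_k=x^{(k)}_2-\bar x_2$. Since $|e_2^{(k)}|\le1$, induction gives $|z_k|\le1/l$ and $z_{k+1}=(1-l)z_k-e^{(k)}_2$. In particular, the second coordinate is never thresholded, and $\operatorname{dist}(0,\partial F(x^{(k)}))\ge l|z_k|$.

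Conditionally on the past and on $A_{k+1}$, we have $e_2^{(k)}=\vartheta\Sigma/m$. Here $m=N^{(k)}\le(N-1)/2$, and $\Sigma$ is a sum of $m$ signs drawn without replacement from $s_2,\dots,s_N$. This sum is symmetric, and
$$\mathbb E\Sigma^2=\frac{m(N-1-m)}{N-2}\ge\frac m2.$$
By [13, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence $\mathbb E\Sigma^4\le3m^2$, and Hölder's inequality gives
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\frac{\sqrt m}5.$$
Adding a constant to a symmetric random variable does not decrease its mean absolute value. The conditional mean of $|z_{k+1}|$ is therefore at least $\vartheta/(5\sqrt n)$. Together with (4.12) and $l|z_0|=1$, this yields
$$\mathbb E\operatorname{dist}(0,\partial F(x^{(k)}))\ge\frac{lb\sqrt p}{15},\qquad0\le k\le\frac1{2p}. \tag{4.13}$$

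i. Take $n=2$. On $A_k$ the sampling size equals $2$, so $\mathbb E\|\Delta^{(k)}\|^2\ge p(1-p)^k$. The residual bound is (4.13).

ii. Take $n=\lfloor\sqrt N\rfloor$. Then $\frac12N^{-1/2}\le p\le N^{-1/2}$ and $\sigma^2\ge b^2/6$, and (4.13) gives the residual bound.

By the proof of Theorem 4.1 i and Lemma 4.1, $\sum_k\mathbb E\|e^{(k)}\|^2$ is bounded independently of $N$. On $A_k$, formula (3.1) gives $\mathbb E_k\|e^{(k)}\|^2\ge\sigma^2/(2N^{(k)})$. Hence $\sum_k\mathbb E[\mathbf 1_{A_k}/N^{(k)}]\le C$. By (4.12) and the Cauchy-Schwarz inequality,
$$\frac{K^2}4\le\Big(\sum_{k<K}\mathbb P(A_k)\Big)^2\le C\,\mathbb E\sum_{k<K}N^{(k)}.$$
Since $K\ge\sqrt N/4$, the proof is complete. $\square$

**Remark 4.3.** Part i shows that the factor in (4.8) cannot be smaller than $1-2/N$, even with condition number one and zero tolerances.

Part ii, with $N\asymp\varepsilon^{-4}$, shows that the minimal rule can need $\Omega(\varepsilon^{-4})$ gradients in expectation to reach expected residual $\varepsilon$. Thus, among bounds independent of $N$, KL exponent $1/2$ cannot lower the exponent for this rule below $4$. The general bound of [1, Corollary 4.1] has exponent $4+\kappa$ for any $\kappa>0$.

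## 5. CONCLUSIONS

Under condition (1.2), the step size range of Prox-ASSG is optimal over all regularizers. It grows when the regularizer is $\omega$-weakly convex with $\alpha\omega<1$. It also grows for sparsity and rank regularizers, where the gain tends to the factor $\sqrt5-1$ as $L/\beta\to0$. For strongly convex problems with the $\ell_0$ penalty, a possible but unlikely jump can keep the condition satisfied at a fixed noise level. Under the hypotheses of Theorem 4.3, this makes the worst-case linear factor $1-\Theta(1/N)$.

Several questions remain open. The hard-thresholding bounds leave a gap of at most 8% at intermediate values of $L/\beta$, and we have not determined the threshold for the $\ell_{1/2}$ penalty. The counterexamples of Theorems 4.1 and 4.2 cover both (1.2) and the sample test (3.2), whereas the convergence results and Theorem 4.4 concern (1.2) only.

## REFERENCES

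[1] M. Zhang, S. Li, Convergence analysis of a proximal stochastic gradient algorithm with adaptive sampling for non-convex and non-smooth composite optimization problems, J. Nonlinear Var. Anal. 9 (2025), 569–598.

[2] R.H. Byrd, G.M. Chin, J. Nocedal, Y. Wu, Sample size selection in optimization methods for machine learning, Math. Program. 134 (2012), 127–155.

[3] L. Bottou, F.E. Curtis, J. Nocedal, Optimization methods for large-scale machine learning, SIAM Rev. 60 (2018), 223–311.

[4] Y. Xie, R. Bollapragada, R.H. Byrd, J. Nocedal, Constrained and composite optimization via adaptive sampling methods, IMA J. Numer. Anal. 44 (2024), 680–709.

[5] Y. Xu, R. Jin, T. Yang, Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems, NeurIPS 32 (2019).

[6] F. Atenas, A. Jofré, P. Pérez-Aros, D. Torregrosa-Belén, A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition, 2026, arXiv:2608.05460.

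[7] D. Driggs, J. Tang, J. Liang, M. Davies, C.-B. Schönlieb, A stochastic proximal alternating minimization for nonsmooth and nonconvex optimization, SIAM J. Imaging Sci. 14 (2021), 1932–1970.

[8] A. Elhishi, C. Roux, A. d'Aspremont, Restart and adaptive acceleration in stochastic gradient methods, 2026, arXiv:2606.21354.

[9] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program. 199 (2023), 165–214.

[10] S. Masiha, N. Kiyavash, P. Thiran, Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions, 2026, arXiv:2606.28278.

[11] J. Shen, P. Li, A tight bound of hard thresholding, J. Mach. Learn. Res. 18 (2018), no. 208, 1–42.

[12] Z. Lu, Iterative hard thresholding methods for $\ell_0$ regularized convex cone programming, Math. Program. 147 (2014), 125–154.

[13] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13–30.

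## 6. APPENDIX

**6.1. Proof of Corollary 4.1.** Theorem 4.2 ii gives $\alpha_*\le\alpha_+$. Condition (4.7) is open and holds for every $\alpha\in(0,1/(L+2\beta)]$. This proves the strict inequality.

For $b<1$, condition (4.7) is equivalent to
$$(l+b)(1+b)<1-b^2(1-b-b^2).$$
The maximum of $b^2(1-b-b^2)$ over $b\ge0$ is attained at $b=(\sqrt{41}-3)/8$ and is less than $0.08$. If $\alpha\le0.92\,\alpha_+$, then $(l+b)(1+b)\le0.92$, and so (4.7) holds.

Finally, $\alpha_+\beta<(\sqrt5-1)/2$. Fix $b_0<(\sqrt5-1)/2$. The function $(1-b)(1-b-b^2)$ has a positive minimum on $[0,b_0]$, and $l=bL/\beta$. Thus (4.7) holds for all $\alpha\le b_0/\beta$ once $L/\beta$ is small enough. This proves the limit. $\square$

**6.2. An exceptional step size.** Let $l+2b<1$, $t=bl/2$, $\bar x=(1,3)$ and $h=\frac12\|\cdot\|_0$. Take $N=4$, with two copies of each of the functions
$$\frac12(x-\bar x)^\top\begin{pmatrix}l&\pm t\\\pm t&l\end{pmatrix}(x-\bar x).$$
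The unit step size is exceptional, because $\bar x_1=1$. Use batches of size $2$ until the first coordinate is deleted, and full batches afterwards.

Before the deletion, write $x^{(k)}-\bar x=u_k(1,1)+v_k(-1,1)$. Then
$$u_{k+1}=(1-l-t\xi_k)u_k,\qquad v_{k+1}=(1-l+t\xi_k)v_k,$$
where the $\xi_k$ are independent and take the values $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. Thus $\log(u_k/v_k)$ is a lazy symmetric random walk with step $w=\log\frac{1-l+t}{1-l-t}$.

Start with $u_0,v_0>0$ such that $\log(u_0/v_0)=w/2$ and $\|x^{(0)}-\bar x\|\le1$. The first coordinate is deleted at the first time $T$ at which the walk is negative. By recurrence and the reflection principle, $T<\infty$ almost surely and $\mathbb P(T>k)\ge c/\sqrt{k+1}$.

For $k<T$, we have $\|e\|\le t\|x-\bar x\|\le t$. A step without deletion has $\|\Delta\|\ge(l-t)\|x-\bar x\|$, and the deleting step has $\|\Delta\|\ge1$. Hence $\|e\|\le b\|\Delta\|$ at every iteration, and the run is admissible with zero tolerances.

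By (4.3) with $r=1$, every step decreases $F$ by at least $\frac12(1-l-2b)\|\Delta\|^2$. After time $T$, the iterates converge to $x^\infty=(0,3)$. Therefore
$$\mathbb E\big[F(x^{(k)})-F(x^\infty)\big]\ge\frac{1-l-2b}2\,\mathbb P(T>k)\ge\frac c{\sqrt{k+1}}.\qquad\square$$
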